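\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amssymb,bm,mathtools,algorithm,algpseudocode,enumerate}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{A 2-adic Lifting Method for Exact Localization of Highly Connected Sensor Networks at Randomly Perturbed Grid Positions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A 2-adic Lifting Method for Sensor Network Localization}
\institute{}
\maketitle

\begin{abstract}
High vertex connectivity guarantees that a generic sensor network localization (SNL) problem has a unique solution, but it does not tell us how to find that solution. We propose a method that finds the true positions under a connectivity condition in a smoothed model. An adversary chooses the measurement graph and $L$-bit integer positions of $N$ points in dimension at most three. The last three bits of each coordinate are then replaced by random bits, and the squared distances are given exactly. If the graph is $c_0\log N$-connected and has edge set $E$, then with high probability our method recovers the configuration in $O(|E|\log^2N+NL)$ arithmetic operations. It represents the rank constraint by two factors and updates them by an iteration that contracts in the 2-adic metric. Under connectivity $(\log N)^{55}$, we obtain polynomial time in every fixed dimension. The same holds, without incoherence, for the exact completion of fixed-rank matrices whose integer factors have random last bits. We also show that logarithmic connectivity is necessary in this model, that the semidefinite relaxation can fail even at linear connectivity, and that the three-dimensional problem becomes NP-hard if the random bits are removed or distance errors of a few grid units are allowed.
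\end{abstract}

\section{Preliminaries}
\subsection{Introduction}
In sensor network localization (SNL), we know the positions of $n$ anchors and some of the distances among these anchors and $m$ sensors, and we seek the positions of the sensors. We refer to sensors and anchors together as \emph{points}, put $N=m+n$, and denote their positions by $\bm{x}_1,\dots,\bm{x}_N\in\mathbb{R}^d$. Let $G$ be the graph on the points whose edge set $E$ consists of the measured pairs and all pairs of anchors. With exact measurements $d_{ij}$, the sensor positions satisfy
\begin{equation}
\|\bm{x}_i-\bm{x}_j\|_2^2=d_{ij}^2\quad(\forall ij\in E).\label{prob:snl}
\end{equation}
This is a semidefinite programming (SDP) feasibility problem with a rank constraint, and it is NP-hard \cite{Aspnes,Saxe}.

So and Ye \cite{SoYe} showed that the rank constraint can be dropped precisely when the problem is \emph{uniquely localizable}, meaning that the solution remains unique in every higher dimension. Nishijima and Nakata \cite{NN} aimed at the larger class of problems whose solution is unique in $\mathbb{R}^d$. They kept the rank constraint, split the unknown matrix into two factors, and applied block coordinate descent. Their method is fast, but its guarantee concerns stationary points, and their example shows that the outcome depends on the initial point. It is thus natural to ask for a general condition under which problems beyond the reach of the relaxation can be solved both quickly and provably.

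For uniqueness, such a condition is known. Generic positions are determined by the distances whenever $G$ is $d(d+1)$-connected, as proved by Jackson and Jord\'an \cite{JJ} for $d=2$ and by Vill\'anyi \cite{Villanyi} for all $d$. These theorems provide no algorithm, and the recovery guarantees that we know require much more than connectivity. They assume a lateration ordering \cite{ZhuSoYe}, a random geometric graph \cite{JM}, or incoherent positions with randomly sampled pairs \cite{TL}. Guarantees for matrix completion from a fixed pattern assume incoherence and strong spectral properties of the pattern \cite{BJ,LMSH}. The recent theorems that exclude spurious local minima after adding dimensions concern the complete graph and graphs glued from complete graphs at cut vertices \cite{Cris,CMRB,YZ}. Two results do cover general graphs. Connelly \textit{et al.} \cite{CGT} treat the case $d=1$ by lattice reduction, and Zhu \textit{et al.} \cite{ZGT} move the sensors and repeat the measurements many times.

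In this paper, we show that connectivity suffices for computation in the sense of smoothed analysis \cite{ST}. We use the model in which the low-order bits of the input are random \cite{BBM}. The positions lie on a grid, which may be arbitrarily fine, and the last three bits of each coordinate are random. The graph and all other bits are chosen by an adversary. In particular, the graph may be adapted to the geometry, and the points may be clustered or close to a degenerate configuration.

First, for $d\le3$ and exact squared distances, we give a method that recovers every $c_0\log N$-connected network with high probability, using a nearly linear number of arithmetic operations (Theorem~\ref{thm:main}). To our knowledge, no polynomial-time guarantee for adversarial graphs and slightly perturbed adversarial positions was previously available at such connectivity for $d\ge2$. Second, under polylogarithmic connectivity, we extend the method to every fixed dimension and to fixed-rank matrix completion (Theorem~\ref{thm:general}). Third, we show that the SDP relaxation cannot give these results, that the order $\log N$ is optimal in our model, and that both the random bits and the high accuracy are needed unless $\mathrm{RP}=\mathrm{NP}$ (Propositions~\ref{prop:sdp}--\ref{prop:hard}).

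The idea is to solve system~(\ref{prob:snl}) from the least significant bit upward. Modulo 8, the adversary's positions disappear and the points are independent and uniform, whatever the graph is. Once the points are sorted by their residues, each further bit is obtained from linear equations on spanning trees. This is a form of Hensel lifting, as in Dixon's method for linear systems \cite{Dixon}. The use of color classes joined by connected bipartite subgraphs comes from the rigid partitions of Krivelevich \textit{et al.} \cite{KLM}, who used them to prove generic rigidity. Like the lattice methods in \cite{CGT,ZSWB}, our method depends on exact data. Errors below $1/2$ in the squared distances can be removed by rounding, but we prove nothing positive for larger errors.

Section~\ref{sec:method} describes and analyzes the method. Section~\ref{sec:limits} compares it with the SDP relaxation and examines the assumptions, and Section~\ref{sec:conclusion} lists the questions that remain.

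\subsection{Notation}
\begin{itemize}
\item We write $[N]=\{1,\dots,N\}$, and $\log$ is the natural logarithm. The vectors $\bm{e}_a$ form the canonical basis, and $^*$ is the conjugate transpose. Constants in $O(\cdot)$ may depend on the dimension or the rank.
\item A graph is \emph{$k$-connected} if it has more than $k$ vertices and stays connected when fewer than $k$ vertices are removed. A vertex set is \emph{dominating} if every vertex has a neighbor in it.
\item $\mathcal{R}$ is the ring of rational numbers with odd denominators. For numbers or matrices, $A\in2^p\mathcal{R}$ is understood entrywise, and $A\equiv B\pmod{2^p}$ means $A-B\in2^p\mathcal{R}$.
\end{itemize}

\section{Proposed method and analyses}\label{sec:method}
\subsection{Proposed method}
We first choose two sets $X,Y\subseteq[N]$, which are either disjoint or both equal to $[N]$; the choice is specified in Lemma~\ref{lem:cover}. Let $H$ be the bipartite graph between a copy of $X$ and a copy of $Y$ in which $i\in X$ and $j\in Y$ are adjacent when $ij\in E$. The matrix $M=(\|\bm{x}_i-\bm{x}_j\|_2^2)_{i\in X,j\in Y}$ is known on the edges of $H$. Its rank is at most $r=d+2$, because
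\begin{equation}
M_{ij}=\bm{\phi}(\bm{x}_i)^\top J\bm{\phi}(\bm{x}_j),\quad
\bm{\phi}(\bm{x})=\begin{pmatrix}1\\ \bm{x}\\ \|\bm{x}\|_2^2\end{pmatrix},\quad
J=\begin{pmatrix}0&\bm{0}^\top&1\\ \bm{0}&-2I_d&\bm{0}\\ 1&\bm{0}^\top&0\end{pmatrix}.\label{eq:rank}
\end{equation}

Suppose that the positions are integer vectors. Divide $X$ and $Y$ into classes $X_1,\dots,X_q$ and $Y_1,\dots,Y_q$ according to the $q=8^d$ residues of the positions modulo 8. We call the subgraph of $H$ between $X_a$ and $Y_b$ a \emph{block}. Choose representatives $i_a\in X_a$ and $j_b\in Y_b$. Our unknowns are the matrix $C=(M_{i_aj_b})$ and two factors $U=(\bm{u}_i)$ and $V=(\bm{v}_j)$, whose columns for $i\in X_a$ and $j\in Y_b$ are
\[
\bm{u}_i=(M_{ij_{b'}}-M_{i_aj_{b'}})_{b'\in[q]},\qquad
\bm{v}_j=(M_{i_{a'}j}-M_{i_{a'}j_b})_{a'\in[q]}.
\]
Let $C_{\mathcal{A}\mathcal{B}}$ be an invertible $r\times r$ submatrix of $C$. The rank constraint says that $M_{ij}=(M_{ij_b})_{b\in\mathcal{B}}^\top C_{\mathcal{A}\mathcal{B}}^{-1}(M_{i_aj})_{a\in\mathcal{A}}$ for all $i$ and $j$. Applying this to the four terms of $M_{ij}-M_{ij_b}-M_{i_aj}+M_{i_aj_b}$ gives
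\begin{equation}
(\bm{u}_i)_b+(\bm{v}_j)_a+C_{ab}=M_{ij}-(\bm{u}_i)_{\mathcal{B}}^\top C_{\mathcal{A}\mathcal{B}}^{-1}(\bm{v}_j)_{\mathcal{A}}\quad(i\in X_a,\ j\in Y_b).\label{eq:fixed}
\end{equation}
Different blocks have different unknowns on the left side. Algorithm~\ref{alg:main} evaluates the right side at the current iterate and solves for the left side in each block. It reports failure if one of its steps cannot be carried out.

\begin{algorithm}
\caption{2-adic lifting for problem~(\ref{prob:snl}) with $d\le3$}\label{alg:main}
\begin{algorithmic}[1]
\Require $G$, the squared distances, the anchor positions, the bit length $L$
\Ensure the positions of all points
\State Construct $H$ by Lemma~\ref{lem:cover}.
\State Keep the edges of $H$ with $M_{ij}\equiv0\pmod{64}$, and let $X_a\cup Y_a$ $(a\in[q])$ be the components.\label{line:classes}
\State Choose the representatives and a spanning tree $T_{ab}$ of each block of $H$.
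\State Set $U$ and $V$ to zero, and set $C_{ab}=M_{ij}$ for some edge $ij$ of $T_{ab}$.
\State Find $\mathcal{A},\mathcal{B}$ of size $r$ with $8C_{\mathcal{A}\mathcal{B}}^{-1}\in\mathcal{R}$.
\For{$p=4,\dots,2L+4$}
\State On all tree edges, let $z_{ij}$ be the right side of (\ref{eq:fixed}) at the current $(U,V,C)$.
\For{$a,b\in[q]$}
\State Solve $f_i+g_j\equiv z_{ij}\pmod{2^{p+1}}$ on $T_{ab}$ with $f_{i_a}=0$.
\State Set $(\bm{u}_i)_b=f_i$, $(\bm{v}_j)_a=g_j-g_{j_b}$, and $C_{ab}=g_{j_b}$.
\EndFor
\EndFor
\State Read off all $M_{ij_b}$ and $M_{i_aj}$, and compute the positions by Lemma~\ref{lem:geometry}.
\end{algorithmic}
\end{algorithm}

Two features distinguish this method from the existing ones.
\begin{enumerate}[(i)]
\item It uses the rank constraint itself, through equation~(\ref{eq:fixed}). Hence it also solves problems that are not uniquely localizable (Subsection~\ref{subsec:sdp}).
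\item It needs no approximate positions. The true $U$ and $V$ may be huge, but they are divisible by 16. Thus zero is a good initial point in the 2-adic metric for every geometry (Lemma~\ref{lem:lift}).
\end{enumerate}

\subsection{Analyses of the proposed method}
We work in the following model.
\begin{assumption}\label{asm}
The graph $G$ and vectors $\bm{y}_1,\dots,\bm{y}_N\in\mathbb{Z}^d$ are fixed arbitrarily. The positions are $\bm{x}_i=8\bm{y}_i+\bm{\xi}_i$, where the $\bm{\xi}_i$ are independent and uniform on $\{0,\dots,7\}^d$. All coordinates are less than $2^L$ in absolute value. The input consists of $G$, $L$, the anchor positions, and the exact squared distances on $E$.
\end{assumption}
The vectors $\bm{y}_i$ of the sensors are not part of the input.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0$ with the following property. Let $d\le3$, suppose that Assumption~\ref{asm} holds, and let $G$ be $c_0\log N$-connected. Then, with probability at least $1-1/N$, Algorithm~\ref{alg:main} determines the true configuration up to congruence, and it returns the true positions if the anchors affinely span $\mathbb{R}^d$. It uses $O(|E|\log^2N+NL)$ arithmetic operations on numbers of $O(L+\log N)$ bits.
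\end{theorem}

The proof requires four lemmas. The first one constructs $H$. We cannot always take $X=Y=[N]$, because $H$ would be disconnected for bipartite $G$.

\begin{lemma}\label{lem:cover}
If $G$ is $2k$-connected, then in time $O(k^2|E|)$ we can find $X$ and $Y$ such that $H$ is $k$-connected and $X\cup Y$ omits fewer than $k$ points.
\end{lemma}
\begin{proof}
Let $\tilde G$ be the graph $H$ for $X=Y=[N]$, that is, the bipartite double cover of $G$. If $\tilde G$ is $k$-connected, we use it. Otherwise, let $\tilde S$ be a separator of size less than $k$, and let $S$ be the set of points with a copy in $\tilde S$. Every vertex of $\tilde G$ is adjacent to a copy of a point outside $S$, so the double cover of $G-S$ is also disconnected. Since $G-S$ is $k$-connected, it must be bipartite, and we take its two sides as $X$ and $Y$.

In the latter case, the double cover of $G-S$ has exactly two components, and $\tilde S$ separates the two copies of every point outside $S$. It therefore suffices to take any $k$ points and look for a separator of size less than $k$ between the two copies of each. Each search uses at most $k$ augmenting paths. \qed
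\end{proof}

Next, we show that the blocks are connected. We use the following consequence of the vertex sampling theorem of Censor-Hillel \textit{et al.} \cite{CGGHK}. There is an absolute constant $\beta$ such that, if the vertices of a $k$-connected graph on $\nu$ vertices are selected independently with probability $\theta\ge\beta\sqrt{(\log\nu)/k}$, then the selected set is connected and dominating with probability at least $1-1/\nu$.

\begin{lemma}\label{lem:blocks}
Fix $q$, and assign the points to $q$ classes independently and uniformly. Suppose that $H$ has at least $N/2$ vertices and is $k$-connected with $k\ge c(q)\log N$, where $c(q)$ is a sufficiently large constant. Then, with probability $1-O(N^{-3})$, all $X_a$ and $Y_b$ are nonempty and all blocks are connected.
\end{lemma}
\begin{proof}
Note that a superset of a connected dominating set is connected and dominating. Put $\theta=1/(2q)$, and let $\kappa(Z)$ be the number of components induced by a vertex set $Z$. An independent sample with probability $\theta$ can be coupled to contain four independent samples with probability $\theta/4$. Hence it is connected with probability $1-O(N^{-4})$, and its expected value of $\kappa$ is at most $1+O(N^{-3})$.

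Fix $a$ and $b$. Let every point choose a side by a fair coin, and let $Z$ consist of the vertices of the block $(X_a,Y_b)$ that lie on the side chosen by their point. Each vertex belongs to $Z$ with probability $\theta$. Different points are independent, whereas the two copies $z,z'$ of a point exclude each other. We compare this law with the independent one.

For a set $S$ containing neither copy, $\kappa(S+z)-\kappa(S)$ is one minus the number of components of $S$ adjacent to $z$. Adding $z'$ cannot increase that number, because $z$ and $z'$ are not adjacent. Thus
\[
\kappa(S+z)+\kappa(S+z')\le\kappa(S)+\kappa(S+z+z').
\]
Changing one pair from independent to exclusive moves probability $\theta^2$ from each outcome on the right to one on the left. Doing this for one pair after another gives $\mathbb{E}\kappa(Z)\le1+O(N^{-3})$.

The neighbors of a vertex are copies of distinct points, so $Z$ fails to be dominating with probability at most $2N(1-\theta)^k=O(N^{-3})$. Finally, $\mathbb{P}(\kappa(Z)\ge2)\le\mathbb{E}\kappa(Z)-1+\mathbb{P}(Z=\emptyset)=O(N^{-3})$. A union bound over $a$ and $b$ completes the proof. \qed
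\end{proof}

The third lemma proves convergence of the iteration. We state it for a general matrix, for later use.

\begin{lemma}\label{lem:lift}
Fix $q$, $r$, and $p_0\ge1$. Let $M$ be an integer matrix of rank at most $r$ with $|M_{ij}|<2^\Lambda$, known on the edges of $H$. Suppose that nonempty classes are given such that
\begin{enumerate}[(a)]
\item every block is connected;
\item $M$ is constant modulo $2^{p_0}$ on every set $X_a\times Y_b$;
\item $C$ has an invertible $r\times r$ submatrix with $C_{\mathcal{A}\mathcal{B}}^{-1}\in2^{1-p_0}\mathcal{R}$.
\end{enumerate}
Then the iteration in Algorithm~\ref{alg:main}, run with such a submatrix for $p=p_0,\dots,\Lambda$, determines all entries $M_{ij_b}$ and $M_{i_aj}$ in $O(N\Lambda)$ arithmetic operations.
\end{lemma}
\begin{proof}
Suppose that $B^{-1}\in2^{1-p_0}\mathcal{R}$ and $\tilde B\equiv B\pmod{2^p}$ with $p\ge p_0$. Then $B^{-1}\tilde B\equiv I\pmod2$, so this matrix is invertible over $\mathcal{R}$. It follows that
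\begin{equation}
\tilde B^{-1}\in2^{1-p_0}\mathcal{R},\qquad \tilde B^{-1}-B^{-1}=\tilde B^{-1}(B-\tilde B)B^{-1}\in2^{p+2-2p_0}\mathcal{R}.\label{eq:inverse}
\end{equation}
In particular, condition~(c) depends only on $C$ modulo $2^{p_0}$, and $\mathcal{A},\mathcal{B}$ can be found from the initial iterate.

We claim that the iterate $(\tilde U,\tilde V,\tilde C)$ at the start of round $p$ is congruent to the true $(U,V,C)$ modulo $2^p$. For $p=p_0$, this is condition~(b). Assume the claim for $p$. All of $U,V,\tilde U,\tilde V$ lie in $2^{p_0}\mathcal{R}$. In the product on the right side of (\ref{eq:fixed}), replace the three factors by their approximations one at a time. By (\ref{eq:inverse}), replacing either vector changes the product by an element of $2^{p+(1-p_0)+p_0}\mathcal{R}=2^{p+1}\mathcal{R}$, and replacing the matrix changes it by an element of $2^{p+2}\mathcal{R}$. Therefore
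\[
z_{ij}\equiv(\bm{u}_i)_b+(\bm{v}_j)_a+C_{ab}\pmod{2^{p+1}}.
\]
The system on $T_{ab}$ has exactly one solution modulo $2^{p+1}$, found by traversing the tree from $i_a$. Since $\bm{u}_{i_a}=\bm{0}$, that solution is $f_i\equiv(\bm{u}_i)_b$ and $g_j\equiv(\bm{v}_j)_a+C_{ab}$. Since $\bm{v}_{j_b}=\bm{0}$, the claim for $p+1$ follows.

At the end, the required entries are known modulo $2^{\Lambda+1}$, which determines them. The trees have $O(N)$ edges in total. \qed
\end{proof}

It remains to pass from distances to coordinates. We call a set of points \emph{full} if its positions represent every residue modulo 8 exactly once. The role of quadrics in the next lemma goes back to Bolker and Roth \cite{BR}.

\begin{lemma}\label{lem:geometry}
Suppose that we know all squared distances between two full sets. In $O(1)$ operations, we can compute the coordinates of the first set in some affine frame, together with the Gram matrix of that frame. The coordinates of any point can then be computed in $O(1)$ operations from its squared distances to a full set whose coordinates are known.
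\end{lemma}
\begin{proof}
First, no nonzero polynomial of degree at most two vanishes on a full set. Otherwise there would be one with coprime integer coefficients, and it would vanish modulo 8 on all of $\mathbb{Z}^d$. Evaluating it at $\bm{0}$, $\pm\bm{e}_a$, and $\bm{e}_a+\bm{e}_b$ shows that all its coefficients are even, a contradiction. In particular, a full set affinely spans $\mathbb{R}^d$.

Let the two sets be $\{i_a\}$ and $\{j_b\}$, with squared distances $C_{ab}$. We know the matrix with entries
\[
-\tfrac12(C_{ab}-C_{a1}-C_{1b}+C_{11})=(\bm{x}_{i_a}-\bm{x}_{i_1})^\top(\bm{x}_{j_b}-\bm{x}_{j_1}).
\]
Its rows satisfy the same linear relations as the vectors $\bm{x}_{i_a}-\bm{x}_{i_1}$. Expressing all rows by $d$ independent ones gives the coordinates of the first set in a frame formed by $d+1$ of its points.

In this frame, the squared distance to a fixed point is a quadratic polynomial of the coordinates. By the first paragraph, we can find it by interpolation on a full set. Its quadratic part is the Gram matrix, and its unique minimizer is the coordinate vector of the point. \qed
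\end{proof}

We are now ready to prove Theorem~\ref{thm:main}.
\begin{proof}
Take $q=8^d$ and $k=\lceil c(q)\log N\rceil$, and choose $c_0$ large. Then $G$ is $2k$-connected, and $N$ is necessarily large. By Lemmas~\ref{lem:cover} and \ref{lem:blocks}, with probability $1-O(N^{-3})$ all residue classes are nonempty and all blocks are connected. Every point has at least $k$ neighbors in $X\cup Y$, so with the same probability bound every point has a full set of such neighbors. We assume these events.

A square is 0 or 1 modulo 4. Hence a sum of at most three squares is divisible by 4 only if all its terms are even. Applying this three times shows that $64\mid M_{ij}$ if and only if $\bm{x}_i\equiv\bm{x}_j\pmod8$. Thus line~\ref{line:classes} finds the residue classes.

We apply Lemma~\ref{lem:lift} with $p_0=4$ and $\Lambda=2L+4$. Condition~(b) holds because $\|\bm{z}+8\bm{h}\|_2^2\equiv\|\bm{z}\|_2^2\pmod{16}$ for integer vectors. For condition~(c), take the residues $\bm{0},\bm{e}_1,\dots,\bm{e}_d,2\bm{e}_1$ on both sides. The integer matrix $Q$ whose columns are their images under $\bm{\phi}$ has determinant $\pm2$, and $2J^{-1}$ is integral. Hence $8(Q^\top JQ)^{-1}$ is integral. By (\ref{eq:rank}), the corresponding submatrix of $C$ is congruent to $Q^\top JQ$ modulo 16, so (c) follows from (\ref{eq:inverse}).

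We therefore obtain all $M_{ij_b}$ and $M_{i_aj}$. Lemma~\ref{lem:geometry} gives, in turn, the coordinates of the points $i_a$, of $Y$, of $X$, and of the remaining points. These are rational numbers of $O(L)$ bits. Together with the Gram matrix, they determine the configuration up to congruence. If the anchors affinely span $\mathbb{R}^d$, they determine the affine map from these coordinates to the true positions. The operation count follows from the lemmas. \qed
\end{proof}

In a range-limited network, the graph is a function of the perturbed positions. The theorem applies to this situation as well.

\begin{corollary}
Let $d\le3$. Let the positions be independent, each uniform on an arbitrarily chosen cube of $(8\Sigma)^d$ grid points with lowest corner in $8\mathbb{Z}^d$. Suppose that the squared distances of the pairs closer than $\rho$ are measured exactly. The probability that $G$ is $c_0\log N$-connected and Algorithm~\ref{alg:main} does not determine the configuration is at most $1/N+O(N^2/\Sigma)$.
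\end{corollary}
\begin{proof}
Write $\bm{x}_i=8\bm{y}_i+\bm{\xi}_i$, and let $G'$ be the graph defined by the positions $8\bm{y}_i$. Since $7\sqrt3<13$, we have $G=G'$ unless some $8\|\bm{y}_i-\bm{y}_j\|_2$ is within 13 of $\rho$. Fix $\bm{y}_j$ and a coordinate axis, and consider the $\bm{y}_i$ for which $\bm{y}_i-\bm{y}_j$ has its largest absolute coordinate along that axis. There the norm changes at rate at least $1/\sqrt3$ along the axis, so each line parallel to it contains $O(1)$ offending values of $\bm{y}_i$. Hence $\mathbb{P}(G\ne G')=O(N^2/\Sigma)$. Now apply Theorem~\ref{thm:main} to $G'$, conditionally on the $\bm{y}_i$. \qed
\end{proof}

\subsection{Extension to higher dimensions and matrix completion}
The restriction $d\le3$ was needed only to find the residue classes. In this subsection, we find them by a slower procedure that applies more generally.

\begin{theorem}\label{thm:general}
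Fix $d$ and $r$, and let $N$ be sufficiently large. In each of the following settings, a deterministic algorithm running in time polynomial in $N$ and $L$ succeeds with probability at least $1-1/N$.
\begin{enumerate}[(i)]
\item Assumption~\ref{asm} holds in dimension $d$, and $G$ is $(\log N)^{55}$-connected. The algorithm recovers the configuration as in Theorem~\ref{thm:main}.
\item A matrix with $N$ rows and columns in total has entries $M_{ij}=\bm{x}_i^\top\bm{x}_j$. Each row and each column has its own $L$-bit vector $\bm{x}_i=2\bm{y}_i+\bm{\xi}_i$, where $\bm{y}_i\in\mathbb{Z}^r$ is arbitrary and the $\bm{\xi}_i$ are independent and uniform on $\{0,1\}^r$. The entries are given exactly on a fixed $(\log N)^{55}$-connected bipartite graph $H$ on the rows and columns. The algorithm recovers $M$.
\end{enumerate}
\end{theorem}

In case~(i), we construct $H$ by Lemma~\ref{lem:cover} with $k=\lfloor(\log N)^{55}/2\rfloor$. In case~(ii), we regard each row and each column as a point. Define a $q\times q$ matrix $\Phi$, indexed by the possible values of $\bm{\xi}_i$, by
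\[
\Phi_{\bm{\xi}\bm{\xi}'}=\exp\bigl(2\pi\sqrt{-1}\,\|\bm{\xi}-\bm{\xi}'\|_2^2/16\bigr)\ \text{in (i)},\qquad
\Phi_{\bm{\xi}\bm{\xi}'}=(-1)^{\bm{\xi}^\top\bm{\xi}'}\ \text{in (ii)}.
\]
Orthogonality of characters gives $\Phi\Phi^*=qI_q$, and $M_{ij}$ determines $\Phi_{\bm{\xi}_i\bm{\xi}_j}$. Put $\bm{\psi}_i=\sqrt q\,\bm{e}_{\bm{\xi}_i}$ on the side $X$, put $\bm{\psi}_j=\Phi\bm{e}_{\bm{\xi}_j}$ on the side $Y$, and let $K(i,j)=\bm{\psi}_i^*\bm{\psi}_j$ for any two vertices of $H$. Then
\begin{equation}
\|\bm{\psi}_i\|_2^2=q,\qquad\mathbb{E}\,\bm{\psi}_i\bm{\psi}_i^*=I_q.\label{eq:isotropic}
\end{equation}
The function $K$ takes values in a fixed finite set and is known on the edges. For two vertices on the same side, it equals $q$ if their residues agree and 0 otherwise. Thus it suffices to find all values of $K$.

We do so by averaging products of known values along paths, an idea used for synchronization and community detection \cite{AMMSS,HS}. Put
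\[
\ell=\lceil\log N\rceil,\qquad\lambda=\ell^9,\qquad s=(100\lambda)^2.
\]
For large $N$, the graph $H$ is $(100\lambda s)^2$-connected. We maintain a partition of its vertices such that $K$ is known within each part. Every part is either a singleton or a \emph{body}, by which we mean a part with at least $s$ vertices. The next lemma finds parts that can be merged. For an edge viewed from one of the sets that it joins, we call its end in that set \emph{near} and its other end \emph{far}.

\begin{lemma}\label{lem:structure}
If there are at least two parts, then from $H$ and the partition we can find one of the following in polynomial time.
\begin{enumerate}[(A)]
\item A body and another part joined by $\lambda$ edges, no two of which have a common end in a body.
\item A connected bipartite multigraph $F$ whose left nodes are parts, whose right nodes are parts or single vertices, and whose edges are edges of $H$ joining the corresponding sets, with three properties:
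\begin{enumerate}[(B1)]
\item For a uniformly random edge at any node, the far end equals any given vertex with probability at most $1/\lambda$. So does the near end if the node is a body.
\item The second largest eigenvalue of the random walk on $F$ is at most $1-c/\ell^2$, where $c>0$ is an absolute constant.
\item There are at least two left nodes, and their union has at least $s$ vertices.
\end{enumerate}
\end{enumerate}
\end{lemma}
\begin{proof}
Set a largest part aside. Among the others, let $\mathcal{L}$ be the family of singletons or the family of bodies, whichever is larger. There are at most $3|\mathcal{L}|$ parts in total. Put $\tau=100\lambda s$ for singletons and $\tau=100\lambda$ for bodies.

For each member of $\mathcal{L}$, select $\tau^2$ edges leaving it with distinct far ends and, for a body, distinct near ends. For a singleton, this is possible by the degree bound. For a body, it follows from Menger's theorem, since the body and its complement both have at least $s=\tau^2$ vertices.

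Call a vertex \emph{heavy} if it is the far end of at least $\tau$ selected edges. If at least half of the selected edges have heavy far ends, keep those edges and use the heavy vertices as right nodes. The number of edges is then at least $\tau/2$ times the number of nodes. Otherwise, keep one edge for each far end that is not heavy, and use all parts as right nodes. There are then at least $\tau|\mathcal{L}|/2$ edges and at most $4|\mathcal{L}|$ nodes. In both cases the left nodes are the members of $\mathcal{L}$, and the number $e$ of edges is at least $\tau/8$ times the number of nodes. Parallel edges occur only in the second case, where $\lambda$ parallel edges give (A). Assume therefore that all multiplicities are less than $\lambda$.

We apply recursive spectral partitioning \cite{KVV} with $\gamma=c/\ell^2$. Whenever a node has degree less than $\tau/32$, delete it. Whenever a component has second eigenvalue greater than $1-\gamma$, find a cut of conductance at most $\sqrt{2\gamma}$ by Cheeger's inequality, and delete its edges. Node deletions remove at most $e/4$ edges. Charge each cut to the edge ends on its side of smaller volume. An edge end is charged at most $\log_2(2e)$ times, so the cuts remove at most $2e\sqrt{2\gamma}\log_2(2e)\le e/2$ edges if $c$ is small. Hence some component $F$ remains. It satisfies (B2) and has minimum degree at least $\tau/32$.

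The near ends at a body are distinct. The far ends at a node are also distinct, except possibly when they are left singletons. In that case each has probability at most $32\lambda/\tau\le1/s$. This proves (B1). A right node has at least $\tau/(32\lambda)$ distinct neighbors, which proves (B3). \qed
\end{proof}

\begin{lemma}\label{lem:estimate}
Let $i$ and $j$ lie in the two parts in (A), or in two different left nodes in (B). From the values of $K$ on edges and within parts, we can compute in polynomial time an estimate that equals $K(i,j)$ with probability at least $1-N^{-5}$.
\end{lemma}
\begin{proof}
For a list $(i,z_1,\dots,z_g,j)$ of vertices, call $z_1,\dots,z_g$ its \emph{inner entries}. The product of $K$ over consecutive entries is
\[
W=\bm{\psi}_i^*(\bm{\psi}_{z_1}\bm{\psi}_{z_1}^*)\cdots(\bm{\psi}_{z_g}\bm{\psi}_{z_g}^*)\bm{\psi}_j.
\]
We condition on $\bm{\xi}_i$ and $\bm{\xi}_j$. By (\ref{eq:isotropic}), $\mathbb{E}W=K(i,j)$ if the inner entries are copies of distinct points other than those of $i$ and $j$. Let $\delta$ be half the minimum distance between possible values of $K$. It suffices to achieve an error less than $\delta$ and round.

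In case~(A), each of the $\lambda$ edges gives a list whose inner entries are its ends in bodies. Each point has at most two copies. Hence we can choose at least $\lambda/3-4$ of these lists whose inner entries are copies of distinct points other than those of $i$ and $j$. Their products are independent and bounded by $q^3$, so Hoeffding's inequality applies to their average.

In case~(B), let $P$ be the transition matrix of $F$, and let $\mu$ be the probability distribution on the left nodes proportional to degree. By (B2), there is an even $t=O(\ell^3)$ such that
\begin{equation}
\tfrac12\mu(\alpha')\le P^{t'}(\alpha,\alpha')\le\tfrac32\mu(\alpha')\label{eq:mixing}
\end{equation}
for all left nodes $\alpha,\alpha'$ and all even $t'\ge t$. Take a random walk of $3t$ steps from the node of $i$, conditioned to end at the node of $j$. List $i$, both ends of each traversed edge in order, and $j$, but record each visit to a one-vertex node only once. Consecutive entries are adjacent or lie in the same part, so $W$ is known. Our estimate $\hat K$ is the mean of $W$ over the walk, which can be computed by dynamic programming.

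We expand $\mathbb{E}|\hat K-K(i,j)|^{2\ell}$ using $2\ell$ independent walks. Order all their inner entries. Let $R$ count the \emph{repeats}, that is, the inner entries whose point is that of $i$, $j$, or an earlier entry. The number $R$ does not depend on the order. Call an inner entry \emph{shared} if its point is that of any other entry. At most $2R$ inner entries are shared.

Fix the walks and condition on the residues of the shared entries. The $2\ell$ factors $W-K(i,j)$ become independent. If a list has no shared inner entry, its factor has mean zero. If it has $o$ of them, the mean has absolute value at most $2q^{1+o}$, because every other inner entry averages to $I_q$. Consequently,
\begin{equation}
\mathbb{E}|\hat K-K(i,j)|^{2\ell}\le\sum_{h\ge\ell}(2q)^{2\ell}q^{2h}\,\mathbb{P}(R=h).\label{eq:moment}
\end{equation}

To bound $R$, divide the inner entries of each list into three groups: those produced by the first $t$ steps, those produced by the last $t$ steps run backward from $j$, and the rest. Any two groups can be generated by $2t$ unconditioned steps at the cost of a density at most 3. For two consecutive groups, this follows from (\ref{eq:mixing}) and reversibility. For the first and last groups, use independent walks from the two end nodes $\alpha$ and $\alpha'$. If these stop at $\zeta$ and $\zeta'$, the density is
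\[
\frac{P^t(\zeta,\zeta')\,\mu(\alpha')}{\mu(\zeta')\,P^{3t}(\alpha,\alpha')}\le3.
\]

Link each repeat to the first occurrence of its point, counting $i$ and $j$ first. The links form a forest. Hence, for one of the three choices of two groups, made in the same way for all lists, the chosen entries have at least $R/3$ repeats among themselves and $i,j$. Generate these entries by $4\ell t$ unconditioned steps. Each step adds at most two entries, which are copies of different points, and at most $10\ell t$ points have appeared earlier. By (B1), a step creates a repeat with conditional probability at most $40\ell t/\lambda$. At least $R/6$ steps must do so. With $\eta=160\ell^2t^2/\lambda=O(1/\ell)$, we obtain
\[
\mathbb{P}(R\ge h)\le3\cdot3^{2\ell}\eta^{h/6}.
\]
For large $N$, the right side of (\ref{eq:moment}) is thus at most $6(36q^4\eta^{1/6})^\ell\le\delta^{2\ell}N^{-5}$. Markov's inequality finishes the proof. \qed
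\end{proof}

Theorem~\ref{thm:general} follows by combining these lemmas.
\begin{proof}
Start from the partition into singletons. Repeatedly apply Lemma~\ref{lem:structure}, and merge the two parts in (A) or all left nodes in (B). Each merge produces a body and reduces the number of parts. The sequence of partitions depends only on $H$, and not on the random bits. We can therefore apply Lemma~\ref{lem:estimate} and a union bound to the $O(N^2)$ estimates formed from the true values of $K$. With probability $1-O(N^{-3})$ they are all correct, and then by induction the algorithm computes $K$ correctly. This yields the residue classes.

By Lemma~\ref{lem:blocks}, all blocks are connected with probability $1-O(N^{-3})$. In case~(i), the rest of the proof of Theorem~\ref{thm:main} applies with $\Lambda=2L+O(1)$. In case~(ii), we use Lemma~\ref{lem:lift} with $p_0=1$. The residues $\bm{e}_1,\dots,\bm{e}_r$ give a submatrix of $C$ congruent to $I_r$ modulo 2, so condition~(c) holds. The lemma yields $U$, $V$, and $C$, and equation~(\ref{eq:fixed}) then gives every entry of $M$. \qed
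\end{proof}

\section{Comparison with the relaxation and limits of the model}\label{sec:limits}
\subsection{Highly connected problems that are not uniquely localizable}\label{subsec:sdp}
Complete bipartite frameworks whose sides are strictly separated by a quadric can be deformed in higher dimensions \cite{CG}. We adapt this fact to networks with anchors.

\begin{proposition}\label{prop:sdp}
For all $d$ and $k$, there is an instance of Assumption~\ref{asm} with $N=(d+1)(2k+1)$ and a $k$-connected graph such that, for every value of the random bits, the anchors affinely span $\mathbb{R}^d$ and the problem is not uniquely localizable.
\end{proposition}
\begin{proof}
Take a complete bipartite graph between sets $A$ and $B$ of $(d+1)k$ sensors each. Join each of $d+1$ anchors to its own $k$ sensors of $B$. The graph is $k$-connected. For a large $R$, choose the $\bm{y}_i$ so that the anchors always span $\mathbb{R}^d$, and so that the first coordinate $\sigma_i$ of $\bm{x}_i$ always lies in $[R,2R]$ for $i\in B$ and in $[-2R,-R]$ otherwise.

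Move every point by $R$ toward the hyperplane on which the first coordinate vanishes. For $j\in B$ and $i\notin B$, the squared distance decreases by $h_i+h_j$, where $h_i=4R|\sigma_i|-2R^2\in[2R^2,6R^2]$. We restore the measured distances by appending new coordinates. Give all anchors the same vector $\bm{w}_0$ of norm $2R$. Give each $j\in B$ a vector $\bm{w}_j$ with $\|\bm{w}_j\|_2^2=h_j$ and $2\bm{w}_0^\top\bm{w}_j=4R^2-h_i$, where $i$ is its anchor. This is possible because $|4R^2-h_i|\le2R^2<4R\sqrt{h_j}$. Give each $i\in A$ a vector of squared norm $h_i$ orthogonal to all of these. All measured distances are now correct, and the anchors have only been translated. However, the sensors of $A$ lie outside the affine hull of the anchors. \qed
\end{proof}

For $d\le3$ and large $k$, Theorem~\ref{thm:main} applies to these instances.

\subsection{Necessity of the assumptions}
We first show that the connectivity in Theorem~\ref{thm:main} has the optimal order for a model with three random bits.

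\begin{proposition}
For every $d$, there are instances of Assumption~\ref{asm} with $N\to\infty$, affinely spanning anchors, and connectivity at least $(\log N)/3$ on which the success probability of every algorithm tends to zero.
\end{proposition}
\begin{proof}
Take a clique consisting of $d+1$ widely spread anchors and $9^k$ groups of $k$ sensors. For each group, add one sensor adjacent to exactly that group, and put $\bm{y}_i=\bm{0}$ for all sensors. The graph is $k$-connected, and $k\ge(\log N)/3$ for large $k$. With probability $2\cdot8^{-k-1}$, all sensors in a group have first coordinate 2 and the added sensor has first coordinate 1 or 3. These two possibilities are equally likely and produce the same input. The groups are independent, so the success probability is at most $(1-8^{-k-1})^{9^k}\to0$. \qed
\end{proof}

Finally, we show that the random bits must be present and must be visible in the data. The reduction is a standard one from graph coloring.

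\begin{proposition}\label{prop:hard}
Let $d=3$, and consider the task of finding any sensor positions that match all measured distances within 13 when $G$ is $N/2$-connected. Unless $\mathrm{RP}=\mathrm{NP}$, no polynomial-time algorithm does this with probability at least $1/2$ on every instance if Assumption~\ref{asm} is changed in either of the following ways: all $\bm{\xi}_i$ are set to zero, or each distance may have an adversarial error of at most 13.
\end{proposition}
\begin{proof}
Given a connected graph $\Gamma$ on $m$ vertices, regard its vertices as sensors and put $R=8m^2$. Before perturbation, place $m+3$ anchors at the origin and one anchor at each of $R\bm{e}_1$, $R\bm{e}_2$, and $(R,R,R)^\top$. Report distance $R$ from every sensor to every anchor at the origin. Report distance $\sqrt2R$ from every sensor to the last anchor and along every edge of $\Gamma$. The resulting graph is $N/2$-connected.

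If $\Gamma$ is 3-colorable, placing the sensors of color $a$ at $R\bm{e}_a$ realizes these distances. The random bits change each distance by at most $7\sqrt3<13$, and the reduction can sample the bits of the anchors itself. Thus the input is valid in either model.

Conversely, in any acceptable output, every sensor lies within $O(1)$ of the circle through $R\bm{e}_1,R\bm{e}_2,R\bm{e}_3$. The angular positions of adjacent sensors differ by $\pm2\pi/3+O(1/R)$. Following a spanning tree, we see that all angles, measured from a fixed sensor, are within $O(1/m)$ of multiples of $2\pi/3$. For large $m$, rounding gives a proper 3-coloring of $\Gamma$, which can be verified. \qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We proposed a method that keeps the rank constraint of SNL in the form of two factors and determines them one bit at a time. For grid positions whose last three bits are random, and for exact squared distances, it recovers every $c_0\log N$-connected network in dimension at most three with high probability and a nearly linear number of arithmetic operations. In this model, the connectivity that guarantees fast recovery therefore has the same order as the connectivity that guarantees recovery at all, whereas the SDP relaxation can fail at linear connectivity. Under polylogarithmic connectivity, we obtained polynomial time for every fixed dimension and for the corresponding matrix completion problem. The results are theoretical: the constant $c_0$ given by the proof is large, and the exponent 55 has not been optimized.

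Three questions remain open. First, if many low-order bits are random, our lower bound on the connectivity no longer applies, and constant connectivity might suffice. Second, the method recovers the true grid configuration, but we have not shown that three random bits rule out other real solutions of system~(\ref{prob:snl}). Finally, we do not know whether a comparable result holds when the positions are perturbed continuously and the distances are given to high but finite precision.

\end{document}
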